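# Kernel Regression with More Cells than Observations: A Rate–Distortion Law for Balanced Categorical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel smoothing of categorical regressors was proposed for data in which cells outnumber observations, yet its standard asymptotic theory holds the number of cells fixed. We study the estimator of Racine and Li (2004) with up to $n^{1/8}$ independent, uniformly distributed categorical regressors, each having a bounded number of levels. A fixed number $p$ of continuous regressors, independent of these, may be smoothed with a shrinking uniform window $h$. Under moment and continuity conditions we prove three results. First, if interactions of order comparable to $\log n$ or higher are negligible, the integrated squared error of the cross-validated estimator is an explicit distortion–rate function evaluated at $(1+o(1))\log(nh^p)$, and no choice of smoothing parameters does better. Second, whatever the interactions, consistency requires that the regression function be approximable using regressors that generate at most $(nh^p)^{1+o(1)}$ cells. Third, take order $\log n$ regressors with a common number of levels and a common smoothing parameter, polynomially more cells than $nh^p$, negligible high-order interactions, and nondegenerate signal and noise. Then the cross-validated parameter converges to a Gilbert–Varshamov constant that does not depend on the regression function.

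**Keywords:** Discrete variables, empty cells, cross-validation, rate–distortion function, random energy model.

## 1 Introduction and Background

Categorical regressors generate cells very quickly. Thirty binary indicators produce more than a billion, so in almost any sample the cell of a new individual is empty. The frequency estimator, which averages within cells, then has nothing to average.

Racine and Li (2004), building on Aitchison and Aitken (1976), responded by borrowing observations from other cells. They discount an observation by a factor $\lambda$ for each regressor on which it disagrees with the point of interest, and they select $\lambda$ by cross-validation. Their motivation is the case of more cells than observations, which is also the case in their application. Their theorems, however, fix the number of cells. Every cell eventually fills, $\hat\lambda\to0$, and the estimator converges at the same rate as the frequency estimator. Hall, Li and Racine (2007) and Ouyang, Li and Racine (2009) showed that cross-validation can remove irrelevant regressors, again with a fixed set of cells. Oracle inequalities such as that of Conn and Li (2019) compare cross-validation with the best smoothing parameters, but they do not say how well those parameters perform when the cells are empty.

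This leaves open the question that motivated the method. When nearly every cell is empty and the regressors are relevant, how much of the regression function does smoothing recover?

We answer it for independent, uniformly distributed categorical regressors, the type of design used in the simulations of Racine and Li. Each vector $\lambda$ has a squared bias $B(\lambda)$ and an information cost $I(\lambda)$. A sample supplies a budget of $\log(nh^p)$. If high-order interactions are negligible, the error of the cross-validated estimator is asymptotically the smallest squared bias that this budget can buy. The error variance does not enter the limit.

The answer is favorable in one respect and unfavorable in another. In an additive example with $n^2$ cells, smoothing leaves 4.8% of the signal variance unexplained, against 50% for the frequency estimator on the best subset of regressors. But smoothing enlarges the number of relevant cells that can be handled *consistently* by at most a factor $n^{o(1)}$.

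The closest earlier work comes from statistical physics. Biroli and Mézard (2024) related kernel density estimation in dimension of order $\log n$ to Derrida's (1981) random energy model, in which a sum of weights "freezes" onto a few terms. Zavatone-Veth and Pehlevan (2024) used that model to derive pointwise asymptotics for kernel regression with spherical data, one bandwidth and a single-index target. The freezing mechanism is taken from this literature.¹ Our contribution is the integrated risk for general regression functions, with a separate smoothing parameter for each regressor, and the behavior of cross-validation. The main difficulty is the lower bound, which must hold for every vector $\lambda$, including the frozen ones. It is false without a restriction on interactions.

Section 2 states the results. Section 3 evaluates the limits in one example and shows in another that the restriction on interactions is needed. Section 4 lists open questions. Appendix A proves the theorems from lemmas collected in Appendix B.

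¹ Theorem 2.1 adapts the truncation argument of Chatterjee and Diaconis (2018) for importance sampling. Tan, Agarwal and Yu (2022) used rate–distortion theory to bound from below the risk of decision trees in additive models. Grund and Hall (1993) studied kernel estimation of cell probabilities for sparse high-dimensional binary data. See Mézard and Montanari (2009) for the link between the random energy model and the Gilbert–Varshamov distance.

## 2 Kernel Regression When Cells Outnumber Observations

Let $X_i=(X_i^d,X_i^c)$, where $X_i^d\in\mathcal D=\prod_{t=1}^k\{0,\dots,c_t-1\}$ and $X_i^c\in[0,1]^p$. The model is

$$Y_i=g(X_i)+u_i,\qquad E[u_i\mid X_i]=0,\qquad \sigma^2(x)=E[u_i^2\mid X_i=x].\tag{2.1}$$

The number $p\ge0$ is fixed, while $k$, the $c_t$ and the distribution of the data may change with $n$. Arithmetic in coordinate $t$ of $\mathcal D$ is modulo $c_t$. We write $\mu$ for the uniform distribution on $\mathcal D$, $|\cdot|$ for the maximum norm on $\mathbb R^p$, and $\|\cdot\|$ for the $L^2$ norm under the law of $X$.

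For $\lambda\in(0,1]^k$ put

$$L(z)=\prod_{t=1}^k\lambda_t^{\mathbf 1(z_t\ne0)},\qquad K(X_i,x)=L(X_i^d-x^d)\,\mathbf 1(|X_i^c-x^c|\le h).$$

With $0/0=0$, the Racine–Li estimator with a uniform kernel for the continuous regressors is

$$\hat g(x)=\sum_iw_i(x)Y_i,\qquad w_i(x)=\frac{K(X_i,x)}{\sum_jK(X_j,x)}.\tag{2.2}$$

Let $\hat g_{-i}$ be the estimator computed without observation $i$, and define

$$CV(\lambda,h)=\frac1n\sum_i[Y_i-\hat g_{-i}(X_i)]^2,\qquad ISE(\lambda,h)=\|\hat g-g\|^2,\qquad MISE=E[ISE].$$

The pair $(\hat\lambda,\hat h)$ minimizes $CV$ over $(0,1]^k\times H_n$, to within $1/n$. The constants in the following assumptions do not depend on $n$.

**(A1)** The observations are i.i.d. The vector $X^d$ has law $\mu$, with $2\le c_t\le\bar c$ and $k\le n^{1/8}$. The vector $X^c$ is independent of $X^d$ and has a density on $[0,1]^p$ lying between two positive constants.

**(A2)** $\sup_nE|Y|^j<\infty$ for every $j$. Also $\|g(\cdot,v)-g(\cdot,v')\|_{L^2(\mu)}\le\omega(|v-v'|)$ for a fixed nondecreasing function $\omega$ with $\omega(0+)=0$.

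**(A3)** The set $H_n\subset(0,1]$ has at most $n$ elements. Its largest element $\bar h$ tends to zero, and $nh^p\ge n^\delta$ on $H_n$ for some $\delta>0$.

Set $R_h=\log(nh^p)$ and $R=R_{\bar h}$. When $p=0$ there is no window to choose and $R=\log n$.

For each $x^c$, write $g=\sum_{S\subset\{1,\dots,k\}}g_S$ for the orthogonal analysis-of-variance decomposition in $x^d$ (Efron and Stein (1981)). The term $g_S$ depends only on $x^c$ and the coordinates in $S$, and it has mean zero in each of those coordinates.

Let $Q_\lambda$ be the distribution on $\mathcal D$ proportional to $L$, and let $T_\lambda g(x)=\sum_zQ_\lambda(z)g(x^d+z,x^c)$. This operator keeps coordinate $t$ with probability

$$\rho_t=\frac{1-\lambda_t}{1+(c_t-1)\lambda_t}\tag{2.3}$$

and otherwise redraws it uniformly. With $\rho_S=\prod_{t\in S}\rho_t$, its squared bias is

$$B(\lambda)=\|g-T_\lambda g\|^2=\sum_S(1-\rho_S)^2\|g_S\|^2.\tag{2.4}$$

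The Kullback–Leibler divergence of $Q_\lambda$ from $\mu$ is $I(\lambda)=\sum_tI_{c_t}(\rho_t)$, where

$$I_c(\rho)=\frac{1+(c-1)\rho}{c}\log[1+(c-1)\rho]+\frac{(c-1)(1-\rho)}{c}\log(1-\rho).\tag{2.5}$$

Splitting the sample on regressor $t$ ($\lambda_t=0$) costs $\log c_t$, and ignoring it ($\lambda_t=1$) costs nothing. Define the distortion–rate function

$$D(r)=\min\{B(\lambda):\lambda\in[0,1]^k,\ I(\lambda)\le r\}.\tag{2.6}$$

Let $D_0(r)$ be the same minimum over $\lambda\in\{0,1\}^k$. It is the error of the best approximation of $g$ that uses $x^c$ and a set of categorical regressors generating at most $e^r$ cells. Clearly $D\le D_0$.

We first show that empty cells do no harm while $\lambda$ stays within budget.

**Theorem 2.1** *Under (A1)–(A3), uniformly over $(\lambda,h)$ with $I(\lambda)\le R_h-(\log n)^{2/3}$,*

$$E\|\hat g-T_\lambda g\|^2\to0\qquad\text{and}\qquad MISE(\lambda,h)=B(\lambda)+o(1).$$

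For the converse we use one more condition.

**(A4)** For every $\eta>0$, $\sum_{|S|>\eta\log n}\|g_S\|^2\to0$.

Let $X^{(t)}$ be $X$ with its $t$th categorical coordinate redrawn. Then $\sum_S|S|\,\|g_S\|^2=\frac12\sum_tE[g(X)-g(X^{(t)})]^2$, and (A4) holds if this is $o(\log n)$. When $k$ is of exact order $\log n$, (A4) says precisely that redrawing one randomly chosen regressor changes $g$ by $o(1)$ in mean square. It is thus a discrete form of continuity, and it allows interactions of unbounded order.

**Theorem 2.2** *Under (A1)–(A4), for every $\varepsilon\in(0,1)$,*

$$D((1+\varepsilon)R)-o_p(1)\le\inf_{\lambda,h}ISE(\lambda,h)\le ISE(\hat\lambda,\hat h)\le D((1-\varepsilon)R)+o_p(1).$$

*The last inequality does not need (A4). If $\sum_S|S|\,\|g_S\|^2$ is bounded, then $ISE(\hat\lambda,\hat h)=D(R)+o_p(1)$.*

The infimum is taken after the sample is drawn, so the lower bound covers every data-driven rule. The reason for the bound is that an over-budget $\lambda$ asks for neighbors closer than any that the sample contains. Apart from a few coordinates, the estimator then smooths as though each $\lambda_t$ were $\lambda_t^m$, where $m<1$ brings the cost back within budget.

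The next result places no restriction on interactions.

**Theorem 2.3** *For every $\varepsilon\in(0,1)$ there is $\gamma_0>0$, depending only on $\varepsilon$, with the following properties.*

*(i) Under (A1)–(A3),*

$$\gamma_0D_0((1+\varepsilon)R)-o_p(1)\le\inf_{\lambda,h}ISE(\lambda,h)\le ISE(\hat\lambda,\hat h)\le D_0((1-\varepsilon)R)+o_p(1).$$

*(ii) If the observations are i.i.d., $p=0$, $X^d$ has law $\mu$ and $EY^2<\infty$, then $MISE(\lambda)\ge\gamma_0D_0((1+\varepsilon)\log n)$ for all $n$, $k$, $c_t$ and $\lambda$.*

Cross-validation is therefore consistent if $g$ can be approximated using $(n\bar h^p)^{1-\varepsilon}$ cells for some $\varepsilon$. No choice of smoothing parameters is consistent unless $g$ can be approximated using $(n\bar h^p)^{1+\varepsilon}$ cells for every $\varepsilon$. Part (ii) also covers regressors with very many levels.

We now take a single smoothing parameter, as Racine and Li do. For comparison when $p=0$, call $\sum_iw_i(x)Y_i$ a *label-free local average* if its weights are nonnegative, sum to one, depend only on $(x,X_1,\dots,X_n)$, and are unchanged when the levels of any regressor are renamed. Call it *symmetric* if the weights are also unchanged when the regressors are permuted. Nearest-neighbor rules and nonnegative kernels of any shape, based on the number of disagreements, are symmetric when ties and empty neighborhoods are treated symmetrically.

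**Theorem 2.4** *Assume (A1)–(A4), $c_t=c$ for all $t$, and $R/k\to\kappa\in(0,\log c)$. Restrict cross-validation to $\lambda_1=\dots=\lambda_k$. Define $\rho^*\in(0,1)$ and $\lambda^*$ by*

$$I_c(\rho^*)=\kappa,\qquad\lambda^*=\frac{1-\rho^*}{1+(c-1)\rho^*}.$$

*(i) $ISE(\hat\lambda,\hat h)=B(\lambda^*)+o_p(1)$.*

*(ii) If $\sigma^2(x)\ge\sigma_0^2>0$ and $\liminf_n\sum_{1\le|S|\le d}\|g_S\|^2>0$ for some fixed $d$, then $\hat\lambda\to\lambda^*$ in probability.*

*(iii) If $p=0$, every symmetric local average, even one chosen with knowledge of $g$, has mean integrated squared error at least $B(\lambda^*)-o(1)$.*

Under $Q_{\lambda^*}$ the expected fraction of disagreements is $\zeta^*=(1-1/c)(1-\rho^*)$. This is the relative Gilbert–Varshamov distance of a code with $e^R$ words of length $k$. With a fixed number of cells, the optimal $\lambda$ tends to zero with a constant that depends on $g$ and $\sigma^2$. Here cross-validation settles at the freezing point, which depends on neither.

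### The Additive Case

Suppose that $g_S=0$ for $|S|\ge2$, and put $a_t=\|g_{\{t\}}\|$. Problem (2.6) is then convex in $\rho$.

**Corollary 2.1** *Under (A1)–(A3) and additivity, $ISE(\hat\lambda,\hat h)=D(R)+o_p(1)$. If $\sum_{t:a_t>0}\log c_t>R$, the minimum defining $D(R)$ is attained where*

$$a_t^2(1-\rho_t)=\tau\,(1-1/c_t)\log(1/\lambda_t),\qquad t=1,\dots,k,\tag{2.7}$$

*with $\tau>0$ determined by $I(\lambda)=R$. If $p=0$, every label-free local average has mean integrated squared error at least $D(\log n)$.*

## 3 Two Examples

### Smoothing Compared with Variable Selection

Let $p=0$, $c=2$ and $g(x)=k^{-1/2}\sum_t(2x_t-1)$, with independent standard normal errors. Then $\|g\|^2=1$. Suppose that there are $2^k=n^{\alpha+o(1)}$ cells, where $\alpha>1$.

Consider the frequency estimator based on a subset $J$ of the regressors, set to zero in empty cells. Its risk is at least $1-|J|/k$, and it attains this asymptotically if $2^{|J|}\le n^{1-\varepsilon}$. If $2^{|J|}\ge n^{1+\varepsilon}$, almost all cells are empty and the risk is at least $1-o(1)$. The best subset therefore has limiting risk $1-1/\alpha$.

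By Theorem 2.4, the error of the cross-validated kernel estimator tends to $(1-\rho^*)^2$, where $I_2(\rho^*)=(\log2)/\alpha$. Table 1 evaluates these formulas. Its entries are limits, not simulation results.

**Table 1: Limiting integrated squared error.**

| Cells | $\lambda^*$ | Kernel | Frequency, best subset | Frequency, all regressors |
|---|---|---|---|---|
| $n^{1.5}$ | 0.066 | 0.015 | 0.333 | 1 |
| $n^{2}$ | 0.124 | 0.048 | 0.500 | 1 |
| $n^{4}$ | 0.273 | 0.184 | 0.750 | 1 |
| $n^{10}$ | 0.462 | 0.399 | 0.900 | 1 |

With $n^2$ cells, a frequency estimator would need about $n^{1.9}$ observations to match the kernel estimator based on $n$.

### Why Interactions Must Be Restricted

Let $p=0$, $c=2$ and $Y=g(X)=(-1)^{\sum_tX_t}$. Let $j$ be the even integer nearest to $k/1000$. Take $n=\lceil20\cdot2^k/\binom kj\rceil$ and all $\lambda_t=n^{-2}$, and let $k\to\infty$.

The expected number of observations with exactly $j$ disagreements from $x$ tends to 20. The expected number with fewer tends to $20/998$. So with probability above $0.979$ the nearest neighbors have exactly $j$ disagreements, and their responses equal $g(x)$. The estimate is within $2/n$ of their average, and hence $\limsup MISE<0.1$.

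On the other hand, $(\log n)/k$ has a limit below $\log2$. For small $\varepsilon$, convexity of $I_2$ shows that $I(\lambda)\le(1+\varepsilon)\log n$ keeps the average of the $\rho_t$ away from one. Their product then tends to zero, so $D((1+\varepsilon)R)\to1$. Theorem 2.2 thus fails if interactions of order $\log n$ are allowed.

## 4 Concluding Remarks

For balanced independent designs and regression functions satisfying (A4), cross-validated smoothing of categorical regressors solves a rate–distortion problem with budget $\log(nh^p)$. This quantifies both the gain over the frequency estimator and the limit of that gain. Three questions remain open.

1. Unbalanced or dependent categorical regressors. There the smoothing operator need not preserve the design distribution, and our proofs do not apply.
2. Ordered kernels, and a growing number of continuous regressors.
3. Second-order corrections and the distribution of $\hat g(x)$ near the freezing point. Our approximations improve only with $\log n$, so such corrections may matter at practical sample sizes.

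## Appendix A

The notation and lemmas used here are in Appendix B. Throughout, $C$ is a constant that may change from line to line, $s=(\log n)^{2/3}$, and $(X,Y)$ is independent of the sample.

**Proof of Theorem 2.1**

Let $q=dQ_\lambda/d\mu$, and let $G$ be as in (B.3). Put

$$\xi_i(x)=q(X_i^d-x^d)\,\mathbf 1(|X_i^c-x^c|\le h)/P_h(x^c).$$

Then $\hat g=A_1/A_0$, where $A_1=n^{-1}\sum_i\xi_iY_i$ and $A_0=n^{-1}\sum_i\xi_i$. Also $EA_1(x)=T_\lambda g_h(x)$ and $EA_0(x)=1$. By (B.1), for every $V\subset\mathcal D$,

$$E[\xi_1(X)\mathbf 1(X_1^d-X^d\in V)\mid X_1,Y_1]\le C\,Q_\lambda(V).\tag{A.1}$$

Split $A_1$ according to whether $X_i^d-x^d\in G$. On $G$ we have $\xi_i\le Ce^{I(\lambda)+s/2}h^{-p}\le Cne^{-s/2}$. By (A.1), the variance of this part, averaged over $x$, is at most $Ce^{-s/2}EY^2$. The other part has mean absolute value, averaged over $x$, at most $CQ_\lambda(G^c)E|Y|$, which tends to zero by (B.3).

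Hence $A_1(X)-T_\lambda g_h(X)\to0$ in probability, and likewise $A_0(X)\to1$. Since $\|T_\lambda g_h-T_\lambda g\|\le\omega(\bar h)$, we obtain $\hat g(X)-T_\lambda g(X)\to0$ in probability, uniformly over the stated parameters. Both terms have bounded fourth moments, by Jensen's inequality and Lemma B.1. The convergence therefore holds in mean square, and both claims follow. ∎

**Proof of Theorem 2.2**

By Lemma B.2,

$$\inf ISE=\inf MISE+o_p(1),\qquad ISE(\hat\lambda,\hat h)=\inf MISE+o_p(1).\tag{A.2}$$

The same holds when the parameters are restricted to any fixed subset.

For the upper bound, take $h=\bar h$ and a minimizer in the definition of $D((1-\varepsilon)R)$. Raise its zero coordinates slightly. This lowers $I$ and changes $B$ by as little as we wish. Theorem 2.1 then gives $\inf MISE\le D((1-\varepsilon)R)+o(1)$.

For the lower bound, fix $\varepsilon_1\le\varepsilon$. Given $(\lambda,h)$, take $\eta$ and $\lambda'$ from Lemma B.6 with accuracy $\varepsilon_1$. Apply Lemma B.3 with $\bar e_S=\min(1,\rho'_S+\varepsilon_1)$ for $|S|\le\eta\log n$, and with $\bar e_S=1$ otherwise. This yields

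$$MISE(\lambda,h)\ge B(\lambda')-2\varepsilon_1\|g\|^2-\sum_{|S|>\eta\log n}\|g_S\|^2-o(1),$$

uniformly in $(\lambda,h)$. Since $I(\lambda')\le(1+\varepsilon)R$, we have $B(\lambda')\ge D((1+\varepsilon)R)$. Now use (A4) and let $\varepsilon_1\to0$.

For the last claim put $\theta=(1-\varepsilon)/(1+\varepsilon)$. As $I_c$ is convex and $I_c(0)=0$, we have $I_c(\theta\rho)\le\theta I_c(\rho)$. Replacing every $\rho_t$ by $\theta\rho_t$ raises $(1-\rho_S)^2$ by at most $2(1-\theta^{|S|})\le4\varepsilon|S|$. Hence

$$D((1-\varepsilon)R)\le D((1+\varepsilon)R)+4\varepsilon\sum_S|S|\,\|g_S\|^2,$$

and we let $\varepsilon\to0$. ∎

**Proof of Theorem 2.3**

Choose $\varepsilon_1>0$ with $(1+\varepsilon_1)^2\le1+\varepsilon$. Let $\gamma=\gamma(\varepsilon_1)$ be as in (B.2), and put $\gamma_0=\gamma^2/4$.

(i) The upper bound follows from Theorem 2.2 and $D\le D_0$. For the lower bound, apply Lemma B.6 with accuracy $\min(\varepsilon_1,\gamma/2)$, and let $J=\{t:\rho_t'\ge1-\gamma\}$. By (B.2),

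$$\sum_{t\in J}\log c_t\le(1+\varepsilon_1)I(\lambda')\le(1+\varepsilon)R.$$

If $S$ contains some $t\notin J$, Lemmas B.4(i) and B.6 give $e_N(S)\le e_N(\{t\})\le1-\gamma/2$ for typical $N$. By Lemma B.3,

$$MISE\ge\gamma_0\sum_{S\not\subset J}\|g_S\|^2-o(1)\ge\gamma_0D_0((1+\varepsilon)R)-o(1),$$

uniformly in $(\lambda,h)$. Now use (A.2).

(ii) Let $J=\{t:e_n(\{t\})\ge1-\gamma\}$. By (B.2) and (B.5), $\sum_{t\in J}\log c_t\le(1+\varepsilon)\log n$. By Lemma B.4(i), $e_n(S)\le1-\gamma$ whenever $S\not\subset J$. By (B.4), the integrated squared bias is $\sum_S(1-e_n(S))^2\|g_S\|^2$, and the claim follows. ∎

**Proof of Theorem 2.4**

Here $k$ is of exact order $\log n$. Regard $B$ as a function of the common value $\rho$. It is Lipschitz on each interval $[0,\rho_1]$ with $\rho_1<1$, uniformly in $n$, because $\sup_jj\rho_1^{j-1}<\infty$. Also, (A4) gives $k^{-1}\sum_S|S|\,\|g_S\|^2\to0$.

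(i) Theorem 2.1, with $h=\bar h$ and $\lambda$ slightly above $\lambda^*$, gives $\inf MISE\le B(\lambda^*)+o(1)$. Lemmas B.3 and B.7, with $\rho\downarrow\rho^*$, give

$$MISE(\lambda,h)\ge B(\lambda^*)+E\sum_iw_i(X)^2\sigma^2(X_i)-o(1),\tag{A.3}$$

uniformly in $(\lambda,h)$. Now use (A.2).

(ii) By Lemma B.2 it suffices to show that a deterministic subsequence with $MISE(\lambda_n,h_n)-B(\lambda^*)\to0$ has $\lambda_n\to\lambda^*$. Passing to a further subsequence, assume $\lambda_n\to\lambda_0$ and $R_{h_n}/k\to\kappa'\in(0,\kappa]$.

The condition on $g$ implies $\liminf[B(\lambda)-B(\lambda^*)]>0$ for each fixed $\lambda>\lambda^*$. If $\kappa'<\kappa$, the argument for (A.3) applies with $\kappa'$ in place of $\kappa$. This gives a larger value of $\lambda^*$ and hence a contradiction. So $\kappa'=\kappa$, and Theorem 2.1 then rules out $\lambda_0>\lambda^*$.

Suppose that $\lambda_0<\lambda^*$. Fix $x$ and condition on a typical $N$. Let $d_i$ be the number of disagreements between $x^d$ and observation $i$ in the window. The expected number with $d_i=j$ is $b_j=N\binom kj(c-1)^jc^{-k}$. By Stirling's formula, $j_0=\min\{j:b_j\ge1\}$ satisfies $j_0/k\to\zeta^*$.

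The ratio $b_{j+1}/b_j=(c-1)(k-j)/(j+1)$ decreases in $j$. At $j_0-1$ and at $j_0$ it tends to $1/\lambda^*>1$. Hence $b_{j_0}\le C$, and comparison with geometric series gives

$$\sum_{j<j_0}b_j\le C,\qquad\sum_{j\ge j_0}b_j\lambda_n^{j-j_0}\le C.$$

Thus $W=\sum_i\lambda_n^{(d_i-j_0)_+}$ has mean at most $C$.

With probability at least $1-e^{-1}$, some $d_i$ equals $j_0$, and then $\max_iw_i(x)\ge1/W$. By Markov's inequality, $E\sum_iw_i(X)^2$ is bounded away from zero. This contradicts (A.3), since $\sigma^2\ge\sigma_0^2$.

(iii) The integrated squared bias of a symmetric local average is $\sum_S(1-e(S))^2\|g_S\|^2$, for a distribution $\nu$ satisfying the conditions of Lemma B.7 with $N=n$. Apply that lemma and let $\rho\downarrow\rho^*$. ∎

**Proof of Corollary 2.1**

The first claim follows from Theorem 2.2. Equation (2.7) is the Kuhn–Tucker condition for minimizing $\sum_ta_t^2(1-\rho_t)^2$, because $I_c'(\rho)=(1-1/c)\log(1/\lambda)$. A label-free local average has integrated squared bias $\sum_ta_t^2(1-e_t)^2$. By (B.5), the vector $\rho_t=\max(e_t,0)$ is feasible for $D(\log n)$, and its squared bias is no larger. ∎

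## Appendix B

We begin with some elementary facts. Put $P_h(v)=P(|X^c-v|\le h)$ and $g_h(x)=E[g(x^d,X^c)\mid|X^c-x^c|\le h]$. By (A1) and (A2), for $v\in[0,1]^p$,

$$h^p/C\le P_h(v)\le Ch^p,\qquad\|g_h(\cdot,v)-g(\cdot,v)\|_{L^2(\mu)}\le\omega(h).\tag{B.1}$$

Let $N$ be the number of observations with $|X_i^c-x^c|\le h$. For a suitable constant $C_1$, we have $|\log N-R_h|\le C_1$ with probability tending to one, uniformly in $x^c$ and $h$. We call such values $N\le n$ *typical*.

For each $\varepsilon>0$ there is $\gamma=\gamma(\varepsilon)\in(0,1/2)$ such that

$$I_c(\rho)\ge(\log c)/(1+\varepsilon)\qquad\text{for all }c\ge2\text{ and }\rho\ge1-\gamma.\tag{B.2}$$

Indeed, $\log c-I_c(\rho)$ is the entropy of one coordinate under $Q_\lambda$. It is at most $\mathcal H(\gamma)+\gamma\log c$, where $\mathcal H$ is the binary entropy.

Let $q=dQ_\lambda/d\mu$. Under $Q_\lambda$, $\log q$ is a sum of independent terms with total mean $I(\lambda)$. The ratio of the variance of term $t$ to its mean is continuous in $\lambda_t\in(0,1)$. It vanishes as $\lambda_t\to0$. It stays bounded as $\lambda_t\to1$, since both quantities have exact order $(1-\lambda_t)^2$. As $c_t\le\bar c$, the total variance is at most $CI(\lambda)$. By Chebyshev's inequality, uniformly over $I(\lambda)\le\log n$,

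$$G=\{z:|\log q(z)-I(\lambda)|\le s/2\}\quad\text{satisfies}\quad Q_\lambda(G^c)\le C(\log n)^{-1/3}.\tag{B.3}$$

Call a distribution $\nu$ on $\mathcal D$ *unordered* if $\nu(z)$ depends only on $\{t:z_t\ne0\}$. Let $\chi_t=1$ if $z_t=0$, and $\chi_t=-1/(c_t-1)$ otherwise. Put $\chi_S=\prod_{t\in S}\chi_t$, $e(S)=E_\nu\chi_S$ and $e_t=e(\{t\})$. Averaging a mean-zero function of one coordinate over the other $c_t-1$ levels multiplies it by $-1/(c_t-1)$. Hence, for unordered $\nu$,

$$\sum_z\nu(z)g(x^d+z,x^c)=\sum_Se(S)g_S(x).\tag{B.4}$$

The divergence of $\nu$ from the product measure $\mu$ is at least the sum of the divergences of its marginals. Using (2.5) also for $-1/(c-1)\le\rho<0$, we obtain

$$\nu\le n\mu\quad\Longrightarrow\quad\sum_tI_{c_t}(e_t)\le\log n.\tag{B.5}$$

For a label-free local average, $\nu(z)=E\sum_iw_i(x)\mathbf 1(X_i-x=z)$ is unordered and does not depend on $x$, by invariance. It satisfies $\nu\le n\mu$ because $w_i\le1$. The mean of the estimator is then (B.4).

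The first lemma verifies a condition of Stone (1977).

**Lemma B.1** *Under (A1), $E\sum_iw_i(X)\phi(X_i,Y_i)\le C\,E\phi(X,Y)$ for every $\phi\ge0$, uniformly in $(\lambda,h)$.*

Proof: Condition on $(X_i,Y_i)$ and on all continuous coordinates. The differences $X_l^d-X^d$, $l=1,\dots,n$, are then i.i.d. with law $\mu$. So $w_i(X)$ has conditional mean $\mathbf 1(|X_i^c-X^c|\le h)/N$. Given $X^c$ and that $i$ is in the window, $E[1/N]\le1/(nP_h(X^c))$. By (B.1), $E[w_i(X)\mid X_i,Y_i]\le C/n$. ∎

**Lemma B.2** *Under (A1)–(A3), $\sup|ISE-MISE|$ and $\sup|CV-Eu^2-MISE|$ are $o_p(1)$, where the suprema are over $(0,1]^k\times H_n$.*

Proof: Let $PE=E[(Y-\hat g(X))^2\mid\text{sample}]=Eu^2+ISE$. We show that $PE$ and $CV$ are uniformly close to $E[PE]$, which is bounded by Lemma B.1.

*Truncation.* Let $M=n^{1/100}$, and replace $Y$ by $Y\mathbf 1(|Y|\le M)$. By (A2), with probability tending to one no sample value changes. On that event $CV$ is unchanged, and $PE^{1/2}$ changes by at most $(E[Y^2\mathbf 1(|Y|>M)])^{1/2}\to0$. By Lemma B.1, $(E[PE])^{1/2}$ changes by at most a constant times this amount. We may therefore assume $|Y|\le M$.

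*A finite set of parameters.* Put $\beta_t=-\log\lambda_t$. Classify $\beta$ by the signs of $\beta'v-j/n$, for $v\in\{-1,0,1\}^k$ and integers $|j|\le n^2$. A family of $m$ affine functions on $\mathbb R^k$ has at most $\sum_{i\le k}2^i\binom mi\le(2m+1)^k$ sign patterns (Edelsbrunner (1987)). Put $r=\lceil k^2\log n\rceil+2$. Including the choice of $h$, there are at most $e^{Cr}$ classes.

Two vectors in one class give their largest kernel value to the same observations. Divide the kernel values by this largest one. Each resulting pair either agrees within a factor $e^{1/n}$ or has both members below $e^{-n}$. The two weight vectors therefore differ by at most $C/n$ in $\ell^1$, and $CV$ and $PE$ vary by at most $CM^2/n$ within a class. It suffices to treat one representative of each class.

*The influence of one observation.* Let $F$ be $CV$ or $PE$. For $CV$, let $\Gamma_j$ be the sum over $i\neq j$ of the weight of observation $j$ in $\hat g_{-i}(X_i)$. For $PE$, let $\Gamma_j=nE[w_j(X)\mid\text{sample}]$. Deleting an observation with weight $w$ changes a prediction by at most $2Mw$. So replacing observation $j$ by an independent copy changes $F$ by at most $CM^2(1+\Gamma_j+\Gamma_j')/n$, where $\Gamma_j'$ has the law of $\Gamma_j$. Writing $\|\cdot\|_r$ for the $L^r$ norm over the sample, we claim that

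$$\|\Gamma_j\|_r\le Cr\log^2n.\tag{B.6}$$

Condition on $X_j$. If $K(X_j,x)>0$, let $\pi(x)$ be the probability that a fresh observation has kernel value at least $K(X_j,x)$ at $x$. Otherwise put $\pi(x)=\infty$. In the first case,

$$\pi(x)=P_h(x^c)\,\mu\{z:L(z)\ge L(X_j^d-x^d)\}.$$

When $x^d$ is uniform, the last factor is at most $y$ with probability at most $y$. By (B.1), $P(\pi(X)\le y\mid X_j)\le Cy$.

Put $\Lambda=32r\log n$ and $\psi(x)=\min\{1,\Lambda/(n\pi(x))\}$. Integrating the preceding bound gives $E[\psi(X)\mid X_j]\le C\Lambda(\log n)/n$.

Suppose $\Lambda\le n\pi(x)<\infty$. By Chernoff's bound, at least $n\pi(x)/4$ of any $n-2$ other observations have kernel value at least $K(X_j,x)$, except with probability $n^{-2r}$. Hence, for every $x$, the weight of $j$ at $x$ is at most $\psi(x)$ plus an indicator whose $L^r$ norm is at most $n^{-2}$.

This proves (B.6) for $PE$. For $CV$, the sum $\Psi=\sum_{i\ne j}\psi(X_i)$ has conditionally independent terms in $[0,1]$. Thus $Ee^{\Psi}\le e^{C\Lambda\log n}$ and $\|\Psi\|_r\le C(\Lambda\log n+r)$, which again gives (B.6).

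*Conclusion.* Martingale differences satisfy $\|\sum_j\Delta_j\|_r^2\le(r-1)\sum_j\|\Delta_j\|_r^2$ for $r\ge2$ (Rio (2009)). Each difference in the Doob martingale of $F$ is a conditional expectation of the change caused by replacing one observation. Hence

$$\|F-EF\|_r\le CM^2r^{3/2}n^{-1/2}\log^2n\to0,$$

because $k\le n^{1/8}$. Taking the maximum over $e^{Cr}$ representatives multiplies this bound by at most $e^C$.

Finally, $E[CV]$ equals $E[PE]$ at sample size $n-1$. This differs from its value at size $n$ by at most $CM^2/n$, since $Ew_n(X)\le1/n$. ∎

For $N\ge1$ and $Z_2,\dots,Z_N$ i.i.d. with law $\mu$, define

$$\nu_N(z)=N\mu(z)\,E\frac{L(z)}{L(z)+\sum_{i=2}^NL(Z_i)}.\tag{B.7}$$

This is the expected weight at displacement $z$ when the window holds $N$ observations. It is an unordered distribution, it is at most $N\mu$, and it is a nondecreasing function of $L(z)$. Write $e_N(S)$ for its coefficients.

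**Lemma B.3** *Assume (A1)–(A3). If $e_N(S)\le\bar e_S\le1$ for all $S$ and all typical $N$, with $\bar e_S\ge0$, then uniformly in $(\lambda,h)$,*

$$MISE\ge\sum_S(1-\bar e_S)^2\|g_S\|^2+E\sum_iw_i(X)^2\sigma^2(X_i)-o(1).$$

Proof: Fix $x^c$ and condition on $N$. For $N\geq 1$ the conditional mean of $\hat g(x)$ is $\sum_z\nu_N(z)g_h(x^d+z,x^c)$. Replacing $g_h$ by $g$ changes it by at most $\omega(\bar h)$ in $L^2(\mu)$. After this replacement, (B.4) shows that the squared bias averaged over $x^d$ is $\sum_S(1-e_N(S))^2\|g_S(\cdot,x^c)\|^2_{L^2(\mu)}$. The conditional variance is at least $E[\sum_iw_i(x)^2\sigma^2(X_i)\mid N]$. Discard the squared bias when $N$ is not typical, and integrate over $N$ and $x^c$. ∎

The next lemma parallels standard facts about the Fourier coefficients of threshold functions (O'Donnell (2014)). It holds for arbitrary $k$ and $c_t$.

**Lemma B.4** *Let $e=e_N$.*

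*(i) $|e(S)|\le e_t$ for every $t\in S$.*

*(ii) If $t\ne v$, $c_t=c_v$ and $\lambda_t\le\lambda_v$, then $|e(S\cup\{t\})-e(S\cup\{v\})|\le e_t-e_v$ for every $S$ containing neither $t$ nor $v$. In particular $e_t\ge e_v$.*

Proof: (i) Given the other coordinates, $z_t=0$ is at least as likely as any other value. So the conditional mean of $\chi_t$ is nonnegative, and its expectation is $e_t$. Now use $|\chi_{S\setminus\{t\}}|\le1$.

(ii) Let $c=c_t$. The difference $\chi_t-\chi_v$ equals $c/(c-1)$ when $z_t=0\ne z_v$, the negative of this when $z_v=0\ne z_t$, and zero otherwise. Given the remaining coordinates, the first case has the larger kernel value and so is at least as likely. The conditional mean of $\chi_t-\chi_v$ is therefore nonnegative, with expectation $e_t-e_v$. Now use $|\chi_S|\le1$. ∎

**Lemma B.5** *Assume (A1) and (A3). Put $m=1$ if $I(\lambda)\le R_h-s$. Otherwise choose $m\in(0,1)$ with $I(\lambda^m)=R_h-s$, where the power is taken coordinatewise. For large $n$, uniformly in $\lambda$, $h$ and typical $N$,*

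$$\nu_N\le e^{2s}Q_{\lambda^m}+\mu/n.$$

Proof: Such an $m$ exists by continuity. Write $I=I(\lambda^m)$, and let $q$ and $G$ correspond to $\lambda^m$. Then $q$ is proportional to $L^m$. By (B.3), $\mu(G)\ge\frac12e^{-I-s/2}$.

The number $N_G$ of $Z_2,\dots,Z_N$ in $G$ has mean at least $\frac14Ne^{-I-s/2}\ge e^{s/2}/C$. By Chernoff's bound, $N_G\ge\frac18Ne^{-I-s/2}$ outside an event of probability at most $n^{-2}$. That event contributes at most $\mu(z)/n$ to (B.7). Off that event there are two cases.

If $m=1$, then $N$ times the ratio in (B.7) is at most $Nq(z)/(N_Ge^{I-s/2})\le8e^sq(z)$.

If $m<1$, choose any $Z_i\in G$. The ratio is at most

$$\min\{1,(q(z)/q(Z_i))^{1/m}\}\le q(z)/q(Z_i).$$

So $N$ times the ratio is at most $Ne^{-I+s/2}q(z)\le Ce^{3s/2}q(z)$. ∎

The following lemma is the central step. It converts the approximate exchangeability in Lemma B.4(ii) into a product bound, by an averaging argument in the spirit of finite de Finetti theorems (Diaconis and Freedman (1980)).

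**Lemma B.6** *Assume (A1) and (A3). For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for large $n$. For each $(\lambda,h)$ there is $\lambda'\in[0,1]^k$, with associated values $\rho'_t$, such that $I(\lambda')\le(1+\varepsilon)R_h$ and*

$$|e_N(S)|\le\rho'_S+\varepsilon\qquad\text{for all typical }N\text{ and all }|S|\le\eta\log n.$$

Proof: Let $\gamma=\gamma(\varepsilon/2)$ be as in (B.2), and put $\theta=\varepsilon\gamma/5$. Take $m$ from Lemma B.5. In this proof $\rho_t$ denotes the value (2.3) for $\lambda_t^m$, which is the mean of $\chi_t$ under $Q_{\lambda^m}$.

Partition the coordinates into at most $b=\bar c(1+1/\theta)$ blocks. Within a block, $c_t$ is constant and the $\rho_t$ lie in an interval of length $\theta$. Order each block by $\lambda_t$, and put $\ell=\lceil\eta\log n\rceil$. Call a coordinate *interior* if its block has more than $4\ell$ members and it is not among the first $\ell$ or the last $\ell$.

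Let $J$ consist of all coordinates that are not interior, together with those for which $\rho_t\ge1-\gamma$. Set $\lambda_t'=0$ on $J$ and $\lambda_t'=\lambda_t^m$ elsewhere. By (B.2),

$$I(\lambda')\le(1+\varepsilon/2)I(\lambda^m)+4\ell b\log\bar c.$$

Since $R_h\ge\delta\log n$, this is at most $(1+\varepsilon)R_h$ when $\eta$ is small enough and $n$ is large. Fix such an $\eta$.

For a set $U$ of at least $\ell$ coordinates, let $\bar\chi_U$ and $\bar\rho_U$ be the averages of $\chi_t$ and $\rho_t$ over $U$. Lemma B.5 and Hoeffding's inequality give

$$\nu_N(|\bar\chi_U-\bar\rho_U|>\theta/2)\le2e^{2s-\ell\theta^2/8}+1/n\to0.$$

Thus, for large $n$ and every such $U$,

$$E_{\nu_N}|\bar\chi_U-\bar\rho_U|\le\theta.\tag{B.8}$$

Write $e=e_N$. By Lemma B.4(ii), $e_t$ is monotone along each block. For interior $t$, it lies between the averages of $e_v$ over the first $\ell$ and the last $\ell$ members. By (B.8), both averages are within $\theta$ of the interval of the block. Hence any two interior members $t,v$ of one block satisfy $|e_t-e_v|\le3\theta$.

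Now let $|S|\le\eta\log n$ and $t\in S\setminus J$, and put $S'=S\setminus\{t\}$. Let $U$ be the set of interior members of the block of $t$ that are not in $S$. Then $|U|\ge\ell$. By Lemma B.4(ii), $|e(S)-e(S'\cup\{v\})|\le3\theta$ for each $v\in U$. Averaging over $v$ gives

$$|e(S)-E_{\nu_N}[\chi_{S'}\bar\chi_U]|\le3\theta.$$

By (B.8) and $|\bar\rho_U-\rho_t|\le\theta$, it follows that

$$|e(S)|\le\rho_t|e(S')|+5\theta.$$

Remove the members of $S\setminus J$ one at a time. Each has $\rho_t\le1-\gamma$, so the errors sum geometrically:

$$|e(S)|\le\prod_{t\in S\setminus J}\rho_t+5\theta/\gamma=\rho_S'+\varepsilon.\qquad∎$$

**Lemma B.7** *Let $c_t=c$ for all $t$ and $k\to\infty$. Suppose that the distribution $\nu(z)$ depends only on the number of nonzero coordinates, and that $\nu\le N\mu$ with $\log N\le k(\kappa+o(1))$, where $\kappa\in(0,\log c)$. If $\rho\in(0,1)$ is fixed and $I_c(\rho)>\kappa$, then uniformly in $S$,*

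$$|e(S)|\le\rho^{|S|}+\frac{2|S|}{k(1-\rho)}+o(1).$$

Proof: Let $\bar\chi=k^{-1}\sum_t\chi_t$. We have $I_c(0)=I_c'(0)=0$ and

$$I_c''(y)=\frac{c-1}{(1+(c-1)y)(1-y)}.$$

For $y\ge0$, this gives $I_c(-y)\ge I_c(y)$ whenever the left side is defined. The binomial Chernoff bound therefore yields $\mu(|\bar\chi|>\rho)\le2e^{-kI_c(\rho)}$, and so $\nu(|\bar\chi|>\rho)\to0$.

Given $\bar\chi$, the $\chi_t$ are exchangeable. For $t\in S$ and $S'=S\setminus\{t\}$, we may therefore replace $\chi_t$ in $E[\chi_S\mid\bar\chi]$ by the average of $\chi_v$ over $v\notin S'$. That average is within $2|S|/k$ of $\bar\chi$. On $|\bar\chi|\le\rho$,

$$|E[\chi_S\mid\bar\chi]|\le\rho\,|E[\chi_{S'}\mid\bar\chi]|+2|S|/k.$$

Iterate and take expectations. ∎
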